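# Pollution-Free Lowest-Order Edge Elements on Frequency-Adapted Meshes: Two-Dimensional Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast Maxwell solvers of Wang, Jia, Cao, Li and Zhang use lowest-order Nédélec elements on a uniform mesh of a square. At wave number $k$, with $k^2$ at distance one from the spectrum, that mesh needs at least of order $k^4$ elements for a fixed accuracy. We lower the exponent to its optimal value $2$ by changing only the mesh. For every sufficiently small $kh$ we construct a quasi-uniform mesh of the plane, made of triangles and parallelograms, on which the unmodified Galerkin method has no dispersion error at wave number $k$: every plane wave lies within $\mathcal O(kh)$ of a discrete solution, uniformly on $\mathbb R^2$. On the square, periodic versions of this mesh approximate the solution operator on divergence-free data with relative error $\mathcal O(kh)$ in the $L^2$ operator norm, provided that $k^2$ is at distance at least $k^2\exp(-k^{1/4}/2)$ from the spectrum. If the distance is at least a fixed negative power of $k$, then $\mathcal O(k^2)$ elements and $\mathcal O(k^2\log^8k)$ operations per solve give any fixed accuracy. The meshes depend on $k$ and come from an existence proof whose constants are not evaluated.

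## 1. Introduction

A time-harmonic electric field in the perfectly conducting cavity $\Omega=(0,1)^2$ satisfies

$$
\operatorname{curl}\operatorname{rot}\mathbf u-z\mathbf u=\mathbf f,\quad \nabla\cdot\mathbf u=0\quad\text{in }\Omega,\qquad \mathbf u\times\mathbf n=0\quad\text{on }\partial\Omega. \tag{1.1}
$$

Here $\mathbf f$ is divergence-free and $z=k^2+\mathrm i\sigma$, with wave number $k\ge2\pi$ and absorption $0\le\sigma\le k^2$. Let $d_z>0$ be the distance from $z$ to the Maxwell eigenvalues. The solution operator has $L^2$ norm $1/d_z$. We therefore call a mesh *$\eta$-accurate at $z$* if the lowest-order edge element solution $\mathbf u_h$ exists, is unique, and satisfies

$$
\|\mathbf u-\mathbf u_h\|\le \eta\, d_z^{-1}\|\mathbf f\|\qquad\text{for all divergence-free }\mathbf f\in L^2(\Omega)^2 .
$$

Wang, Jia, Cao, Li and Zhang [1] found the exact discrete eigen-decomposition on a uniform mesh with $N$ elements and obtained an $\mathcal O(N\log N)$ solver. At high frequency the cost is then governed by the size of $N$. Discrete waves have slightly wrong wave numbers, and the phase error accumulates across the domain. This is the pollution effect.

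The dispersion of edge elements is analyzed in [2,3]. For three-dimensional problems, the error bounds of Chaumont-Frelet, Galkowski and Spence [4] require, at lowest order, that $(kh)^2k^2/d_z$ be small. Phase errors partly cancel on suitable triangulations, and equilateral meshes give fourth order [5]. They can also be reduced by modifying the scheme [6,7,8]. Meshes graded by ray dynamics save unknowns for the Helmholtz equation [9], but still have $kh\to0$ outside the absorbing layer. Pollution is removed if the polynomial degree grows like $\log k$ [10]. In the opposite direction, Babuška and Sauter [11] proved that no translation-invariant nine-point scheme for the planar Helmholtz equation avoids it.

The purpose of this paper is to remove pollution completely while keeping the lowest-order element and the standard variational form. The contribution has three parts.

1. For $n\ge k$, the uniform $n\times n$ mesh needs $N\ge ck^4/d_z$ to be $\frac12$-accurate at $z$. Any mesh that is $\frac12$-accurate at $z=(1+\mathrm i)k^2$ has $N\ge ck^2$ (Theorem 3.1).
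2. For each small $kh$ there is a quasi-uniform mesh of the plane whose dispersion error at wave number $k$ is exactly zero in all directions (Theorem 6.2).
3. For each small $kh$, with $1/h$ a power of two, there is a mesh of $\Omega$ that is $\mathcal O(kh)$-accurate whenever $d_z\ge k^2\exp(-k^{1/4}/2)$. A nearly linear transform solver is retained when $d_z$ is at least a fixed negative power of $k$ (Theorem 6.3 and Corollary 6.4).

The construction moves vertices by smaller and smaller amounts with longer and longer periods. Three ideas in it come from elsewhere. Correcting a mean error by the quadratic effect of oscillations goes back to Nash [12]. Repeated conjugation with counterterms follows Moser [13]. Media that are reflectionless at one energy are known from two-dimensional inverse scattering [14,15]. No theorem from these works is used.

Section 2 contains preliminaries and Section 3 the lower bounds. Section 4 constructs a periodic reference mesh, and Section 5 removes its dispersion error. The error estimates and the solver are in Section 6, and Section 7 concludes.

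## 2. Preliminaries

### 2.1. Notations

We write $\operatorname{rot}\mathbf u=\partial_1u_2-\partial_2u_1$, $\operatorname{curl}v=(\partial_2v,-\partial_1v)$ and $x^\perp=(-x_2,x_1)$. For $\theta\in\mathbb C^2$ put $\theta^\pm=\theta_1\pm\mathrm i\theta_2$, so that $\theta\cdot\theta=\theta^+\theta^-$. The fields $\operatorname{curl}(\cos i\pi x_1\cos j\pi x_2)$, with $(i,j)\in\mathbb N_0^2\setminus\{0\}$, form an orthogonal basis of the divergence-free fields on $\Omega$. Their eigenvalues are $\pi^2(i^2+j^2)$. The eigenvalue nearest to $z$ lies in $[k^2/4,2k^2]$, and $\sigma\le d_z\le2k^2$.

### 2.2. Approximation spaces and numerical schemes

All meshes are conforming and consist of triangles and parallelograms. Let $U_h$ be the lowest-order Nédélec space, $S_h$ the continuous linear/bilinear space, and $Q_h$ the piecewise constants. A superscript $0$ indicates essential boundary conditions. The scheme is to find $\mathbf u_h\in U_h^0$ with

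$$
a_z(\mathbf u_h,\mathbf v):=(\operatorname{rot}\mathbf u_h,\operatorname{rot}\mathbf v)-z(\mathbf u_h,\mathbf v)=(\mathbf f,\mathbf v)\qquad\forall\,\mathbf v\in U_h^0. \tag{2.1}
$$

Testing with $\nabla S_h^0$ shows that $\mathbf u_h$ is discretely divergence-free. The canonical interpolants, all denoted by $\mathcal I$, commute with $\nabla$ and $\operatorname{rot}$. The space $U_h$ contains the constant fields and $x^\perp$.

### 2.3. Discrete eigen-decompositions on periodic meshes

Consider an $M\mathbb Z^2$-periodic mesh. Let $U(\theta),S(\theta),Q(\theta)$ consist of the discrete functions with $v(x+M\nu)=e^{\mathrm iM\theta\cdot\nu}v(x)$ for $\nu\in\mathbb Z^2$. We write $\langle\cdot\rangle$ for the mean over a period and use mean-square norms. Define $\operatorname{rot}^*:Q(\theta)\to U(\theta)$ and $\mathcal L(\theta)$ by

$$
\langle\operatorname{rot}^*H\cdot\mathbf v\rangle=\langle H\operatorname{rot}\mathbf v\rangle\quad\forall\,\mathbf v\in U(-\theta),\qquad \mathcal L(\theta)=\operatorname{rot}\operatorname{rot}^* .
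$$

The matrix $\mathcal L(\theta)$ is holomorphic near $\mathbb R^2$ and analytic in the vertices. For real $\theta$, its nonzero eigenvalues are the nonzero discrete Maxwell eigenvalues.

If $\operatorname{rot}^*H=0$, then $H$ has no jumps and is constant. Hence $\operatorname{rot}^*$ is injective for $\theta\notin(2\pi/M)\mathbb Z^2$. For such $\theta$, the kernel of $\operatorname{rot}$ is $\nabla S(\theta)$. Near $\theta=0$ the lowest eigenvalue $\Lambda(\theta)$ of $\mathcal L(\theta)$ is simple and analytic. All other eigenvalues are bounded below by a positive constant, and so is $\Lambda$ away from the dual lattice. These bounds, and those of the next lemma, are locally uniform in the vertices.

**Lemma 2.1.** Let $\theta=\tau\mathbf d$ with $\mathbf d$ a real unit vector and $\tau\to0^+$. Up to a phase, the normalized eigenfield of $\Lambda(\theta)$ is within $\mathcal O(\tau)$ of $\mathbf u=\mathbf d^\perp e^{\mathrm i\theta\cdot x}$. Moreover,

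$$
\Lambda(\theta)=\tau^2+\tau^4\Big(\big\langle(\mathbf d\cdot(x-x_K))^2\big\rangle-\min_{q\in S(0)}\|\nabla(\psi-\mathcal I\psi-q)\|^2\Big)+o(\tau^4), \tag{2.2}
$$

where $\psi=\frac12(\mathbf d\cdot x)(\mathbf d^\perp\cdot x)$ and $x_K$ is the centroid of the element containing $x$.

*Proof.* Let $\mathbf w$ be $\mathcal I\mathbf u$ minus its orthogonal projection onto $\nabla S(\theta)$. Since $\mathbf u\perp\nabla S(\theta)$,

$$
\|\mathbf u-\mathbf w\|=\operatorname{dist}(\mathbf u-\mathcal I\mathbf u,\nabla S(\theta))=\mathcal O(\tau),\qquad (\operatorname{rot}\mathbf w,\operatorname{rot}\mathbf v)=\tau^2(\mathbf u,\mathbf v)\quad\forall\,\mathbf v\in U(\theta).
$$

Thus $\mathbf w=\sum_j\tau^2\Lambda_j^{-1}(\mathbf u,\phi_j)\phi_j$, where the $\phi_j$ are the orthonormal eigenfields with nonzero eigenvalues. The terms with $j\ge2$ are $\mathcal O(\tau^2)$, which gives the first claim. That claim improves these terms to $\mathcal O(\tau^3)$. Consequently

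$$
(\Lambda-\tau^2)(1+\mathcal O(\tau))=\|\operatorname{rot}\mathbf w\|^2-\tau^2\|\mathbf w\|^2+\mathcal O(\tau^6)=\|\operatorname{rot}(\mathbf u-\mathbf w)\|^2-\tau^2\|\mathbf u-\mathbf w\|^2+\mathcal O(\tau^6).
$$

Since $\operatorname{rot}\mathbf w$ is the elementwise mean of $\operatorname{rot}\mathbf u$, the first norm gives the first term in the bracket of (2.2).

Next, $\mathbf d^\perp(\mathbf d\cdot x)=\nabla\psi+x^\perp/2$, so $(\mathbf u-\mathcal I\mathbf u)/(\mathrm i\tau)\to\nabla(\psi-\mathcal I\psi)$. The space $\nabla S(\theta)$ tends to $\nabla S(0)\oplus\mathbb C\mathbf d$, where $\mathbf d$ is the limit of $(\mathrm i\tau)^{-1}\nabla\mathcal Ie^{\mathrm i\theta\cdot x}$. Finally, $\psi-\mathcal I\psi$ is periodic, and gradients of periodic functions are orthogonal to $\mathbf d$. ∎

## 3. Lower bounds from the exact eigen-decompositions

**Theorem 3.1.**

(a) A mesh that is $\frac12$-accurate at $z=(1+\mathrm i)k^2$ has $N\ge k^2/(2\pi)$ elements.

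(b) If $n\ge k$ and the uniform $n\times n$ mesh is $\frac12$-accurate at $z$, then $N=n^2\ge k^4/(1728\,d_z)$.

*Proof.* (a) The eigenfields with eigenvalues at most $2k^2$ span a space of dimension at least $k^2/(2\pi)-1$. For $\mathbf f$ in this space, $\|\mathbf u\|\ge\|\mathbf f\|/(\sqrt2k^2)$ and $\|\mathbf u-\mathbf u_h\|\le\|\mathbf f\|/(2k^2)$. So $\mathbf f\mapsto\mathbf u_h$ maps it injectively into the discretely divergence-free space, which has dimension $N-1$.

(b) Let $\mathbf f$ be a normalized eigenfield with index $(i,j)$ whose eigenvalue $\lambda$ is nearest to $z$. Put $h=1/n$. By [1, Theorem 3.1], the discretely divergence-free eigenfield with the same index has eigenvalue

$$
\lambda^h=h^{-2}\big(g(i\pi h)+g(j\pi h)\big),\qquad g(\theta)=\frac{6(1-\cos\theta)}{2+\cos\theta}.
$$

The $L^2$ projection of $\mathbf f$ onto $U_h^0$ consists of discrete sines and cosines of index $(i,j)$ and is orthogonal to gradients. It is therefore a multiple of this eigenfield. Hence

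$$
(2d_z)^{-1}\le|(\mathbf u_h,\mathbf f)|\le|\lambda^h-z|^{-1},
$$

and $\lambda^h-\lambda\le3d_z$. Taylor's formula gives $g(\theta)\ge\theta^2+\theta^4/18$ for $\theta^2\le2$. Thus $\lambda^h-\lambda\ge\lambda^2h^2/36\ge k^4h^2/576$. ∎

## 4. A periodic reference mesh

### 4.1. A cell with five elements

Subdivide the unit square without adding boundary vertices. The least Dirichlet energy of a nodal function with given corner values is

$$
|\text{mean gradient}|^2+s\chi^2, \tag{4.1}
$$

where $\chi$ is the alternating sum of the corner values and $s$ depends on the subdivision. Indeed, affine functions are discrete harmonic, and the alternating mode has mean gradient zero. Refining a triangle by interior vertices does not change $s$. We also put $\mu=\sum_K\int_K|x-x_K|^2$.

To describe our cell, rotate and scale the square so that its vertices are $(\pm1,0)$ and $(0,\pm1)$. Take $p=(a,b)$ with $a,b>0$ and $a+b<1$. Insert the parallelogram with vertices $(1,0),p,(-1,0),-p$, and join $\pm p$ to $(0,\pm1)$. This leaves four triangles.

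**Lemma 4.1.** There is a point $p_*$ at which $(s,\mu)=(\frac13,\frac1{12})$ and $p\mapsto(s,\mu)$ is a local analytic diffeomorphism.

*Proof.* Put $\rho=a^2+b^2$ and $e=(1-\rho)/(1-b)$. Prescribe the values $1$ at $(\pm1,0)$, $-1$ at $(0,\pm1)$ and $v$ at $\pm p$. The energy is

$$
2\sum_\pm\Big(1-b\pm a+\frac{(v+b\pm a)^2}{1-b\pm a}\Big)+\frac{1+\rho}{3b}(1-v)^2
=8-4e+\frac{4(1-v-e)^2}{e-2b}+\frac{1+\rho}{3b}(1-v)^2 .
$$

Its minimum over $v$ is $16s$. Therefore

$$
s=\frac12-\frac1{4F},\qquad F=\frac{1-b}{1-\rho}+\frac{1+\rho}{2b(5-\rho)} .
$$

The polar moment of a triangle is its area times $\frac1{36}$ of the sum of its squared sides. For a parallelogram the factor is $\frac1{24}$. Summing and rescaling gives $\mu=(1+\rho(1+b))/18$.

Thus $\mu=\frac1{12}$ on the curve $\rho=1/(2+2b)$, whose points are admissible for $\frac13\le b\le\frac25$. Along this curve

$$
F=\frac{2(1-b^2)}{1+2b}+\frac{3+2b}{2b(9+10b)}
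$$

has negative derivative. It decreases from $\frac{16}{15}+\frac{33}{74}>\frac32$ to $\frac{14}{15}+\frac{19}{52}<\frac32$. Since $(b,\rho)$ are local coordinates and $\partial_\rho\mu\ne0$, the lemma follows. ∎

### 4.2. Control triangles

Triangulate a triangle $T$ using interior vertices only. For small $z>0$, eliminating the interior edges from $a_z$ leaves a *condensed form* on the three boundary edges.

**Lemma 4.2.** Every triangle has such a triangulation with the following property. For small $z>0$ and real $|v|\le cz^2$, the interior vertices can be moved by $\mathcal O(|v|/z^2)$ so that the condensed form changes by exactly $v\,(\int_T\operatorname{rot}\mathbf u)^2$. This holds uniformly for the affine images of the triangulation on nearby triangles.

*Proof.* Boundary data determine a field $\mathbf u_0=\operatorname{curl}\psi$ of the unrefined element, with $\psi=\mathbf a\cdot x+b|x|^2$. For an interior field $\mathbf v$,

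$$
a_z(\mathbf u_0,\mathbf v)=-z(\mathbf u_0,\mathbf v)=-z(\psi,\operatorname{rot}\mathbf v),
$$

which vanishes if $\mathbf v$ is a gradient. So the condensed form is $a_z(\mathbf u_0,\mathbf u_0)-z^2\Gamma_z(\psi)$, where $\Gamma_z$ is analytic in the vertices and in $z$ near $0$. With $\psi_K$ the mean over $K$,

$$
\Gamma_0(\psi)=\max_{\mathbf v}\big(2(\psi,\operatorname{rot}\mathbf v)-\|\operatorname{rot}\mathbf v\|^2\big)=\|\psi-\psi_T\|_T^2-\sum_K\|\psi-\psi_K\|_K^2 .
$$

By the implicit function theorem, it suffices to make the vertex derivatives of $\Gamma_0$ span all quadratic forms in $(\mathbf a,b)$.

Split any triangle into three at an interior point. The matrix $\sum_K\int_K(x-x_K)(x-x_K)^{\mathsf T}$ is not constant in that point. Its trace is smaller than for the unsplit triangle, and tends to that value near a vertex. Hence it has a nonzero derivative. The symmetric $2\times2$ matrices are irreducible under congruence. So three affine copies of this configuration have derivatives $Y_1,Y_2,Y_3$ that span them.

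Choose noncollinear interior points $p_1,p_2,p_3$ of $T$. Place disjoint copies of the three configurations, scaled by $r$, within $\mathcal O(r)$ of each point, and complete the triangulation. The nine corresponding derivatives of $\Gamma_0$ are

$$
-r^4\big((\mathbf a+2bp_i)^{\mathsf T}Y_l(\mathbf a+2bp_i)+\mathcal O(r)\big),\qquad 1\le i,l\le3.
$$

In the basis $(-2p_i,1)$ of $\mathbb R^3$, the leading terms with index $i$ span all forms that omit the $i$-th coordinate. Every quadratic monomial omits a coordinate. A small $r$ therefore works. ∎

We call a triangle subdivided in this way a *control triangle*.

### 4.3. Tuning the cells

**Lemma 4.3.** For every $m\ge2$ there is a family of $\mathbb Z^2$-periodic meshes $\mathcal T_t$, $0\le t\le t_1$, with fixed connectivity and vertices analytic in $t^2$, such that:

- the lines $x_i\in\frac12\mathbb Z$ consist of edges and are axes of symmetry;
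- $\mathcal T_t$ contains a nonempty symmetric family of control triangles;
- $\Lambda(t\cos\varphi,t\sin\varphi)=t^2+\mathcal O(t^{4m+4})$ for $|\operatorname{Im}\varphi|\le5$.

*Proof.* **Step 1: weights.** For $\nu\in\mathbb Z^2\setminus\{0\}$ define $v(\nu)\in\mathbb R^{m-1}$ by

$$
v_l(\nu)=\operatorname{Re}\frac{(\nu^+)^3}{(\nu^-)^{4l+1}}=|\nu|^{2-4l}\cos\big((4l+4)\arg\nu^+\big),\qquad1\le l<m.
$$

No nonzero $c$ has $c\cdot v(\nu)\ge0$ for all $\nu$. To see this, take the first $l$ with $c_l\ne0$, choose $\nu$ with $c_lv_l(\nu)<0$, and pass to a large multiple of $\nu$. So these vectors positively span $\mathbb R^{m-1}$. Fix a finite set of $\nu$ whose vectors span and satisfy $\sum w_\nu v(\nu)=0$ for some positive weights. We take the set and the weights invariant under the symmetries of the square.

**Step 2: the mesh.** Let $M$ be a large multiple of $4$, put $\delta=4\pi/M$, and set

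$$
\gamma(x)=\delta^3w_0+\delta^{1/2}\sum_\nu\sqrt{w_\nu}\,e^{\mathrm i\delta\nu\cdot x}.
$$

The parameters are $\mu$ near $\frac1{12}$, a real number $w_0$, and symmetric weights $w_\nu$ near those of Step 1.

Subdivide each unit cell of $[0,M/4]^2$ by Lemma 4.1, with moment $\mu$ and with $s=\frac13+\gamma$ evaluated at its center. Make one triangle a control triangle. Extend the mesh by quarter turns about $(M/4,M/4)$ and by reflections in the lines $x_i\in(M/2)\mathbb Z$. These maps preserve $\gamma$, and the mesh has period $M$.

By symmetry, the Taylor series of $\Lambda$ in $\theta^\pm$ gives

$$
\Lambda(t\cos\varphi,t\sin\varphi)=\alpha_0(t^2)+2\sum_{l\ge1}t^{4l}\alpha_l(t^2)\cos4l\varphi,\qquad
\Lambda|_{\theta^+=0}=\sum_{l\ge1}\alpha_l(0)(\theta^-)^{4l}.
$$

With $\mathbf d=(1,1)/\sqrt2$, it suffices to solve

$$
t^{-4}\big(\Lambda(t\mathbf d)-t^2\big)=0,\qquad\alpha_1(t^2)=\dots=\alpha_m(t^2)=0, \tag{4.2}
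$$

and then rescale by $1/M$. These equations are analytic in $t^2$ and the parameters. So we need only a solution at $t=0$ with surjective Jacobian.

**Step 3: the first equation.** In (2.2) we have $\psi=(x_2^2-x_1^2)/4$. The minimizing error is the same quadratic, recentered on each unit cell. Indeed, that function is harmonic in each cell, with normal derivative $\frac14$ on the horizontal sides and $-\frac14$ on the vertical sides. It is therefore energy-orthogonal to all functions that are linear on each side. Its energy is $\frac1{24}$.

By the quarter-turn symmetry, the left side of the first equation at $t=0$ equals

$$
\mu/2-1/24+\mathcal O(M^{-2}). \tag{4.3}
$$

The last term comes from the control triangles, and its parameter derivatives obey the same bound.

**Step 4: the nodal problem.** Put $\tau_i=2\sin(\theta_i/2)$, $X=\tau_1\tau_2$ and $K=\tau_1^2+\tau_2^2-X^2/6$. By (4.1), the condensed nodal Laplacian is $K+X^*\gamma X$, with $K$ and $X$ acting as Fourier multipliers.

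For complex $|\theta|\le c\delta$, let $\Gamma$ multiply each nonzero Fourier mode $g$ of an $M$-periodic sequence by $(X^2/K)(\theta+g)=\mathcal O(|g|^2)$, and let it annihilate constants. Eliminating the nonzero modes shows that $S(\theta)$ contains a nonzero discrete harmonic function only if

$$
\kappa(\theta):=K(\theta)+X(\theta)^2\big\langle(I+\gamma\Gamma)^{-1}\gamma\big\rangle=0 .
$$

Since $\gamma$ has frequencies $\mathcal O(\delta)$, the mean equals $\langle\gamma\rangle-\langle\gamma\Gamma\gamma\rangle+\mathcal O(\delta^{11/2})$.

Take $\theta=\frac12\delta\zeta(1,\mathrm i)$, so that $\theta^+=0$ and $\theta^-=\delta\zeta$. On this line $K$ is a function of $\zeta^4$. Its quartic term $-(\theta\cdot\theta)^2/12$ vanishes, so $K/X^2=\mathcal O(\delta^4)$. Hence

$$
\frac{\kappa}{\delta^3X^2}=w_0+\frac1{16}\sum_\nu w_\nu\Big(\frac{(\nu^+)^3}{\nu^-+\zeta}-2\nu^+(\nu^-+\zeta)+\frac{(\nu^-+\zeta)^3}{\nu^+}\Big)+\mathcal O(\delta).
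$$

This holds uniformly for $\zeta$ and the weights in fixed small complex neighborhoods. For real parameters the left side is a real series $\sum_lF_l\zeta^{4l}$.

As $M\to\infty$, the map $(F_0,\dots,F_{m-1})$ thus converges in $C^1$ to a linear map. Only its first component involves $w_0$, and the others are $\frac1{16}\sum_\nu w_\nu v_l(\nu)$. By Step 1, the limit is surjective and vanishes at a point with positive weights. Fix $M$ large. Then (4.3) and $F_0,\dots,F_{m-1}$ have a common zero with surjective Jacobian.

**Step 5: return to $\Lambda$.** Suppose that $\Lambda(\theta)=0$ for a small complex $\theta\ne0$, with eigenvector $H$. Then $\operatorname{rot}^*H$ is nonzero and curl-free, so it equals $\nabla q$ with $q\in S(\theta)$. It annihilates $\nabla S(-\theta)$, so $q$ is discrete harmonic and $\kappa(\theta)=0$.

Both $\Lambda$ and $\kappa$ equal $\theta^+\theta^-+\mathcal O(|\theta|^4)$. The zero set of $\Lambda$ has a branch $\theta^+=\phi(\theta^-)$ tangent to $\theta^+=0$. Both functions are divisible by $\theta^+-\phi(\theta^-)$, with quotients $\theta^-+\mathcal O(|\theta|^2)$. On $\theta^+=0$ they therefore differ by a nonvanishing holomorphic factor, which is continuous in the parameters.

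It follows that $(\alpha_1(0),\dots,\alpha_m(0))$ is a continuous invertible triangular matrix times $(F_0,\dots,F_{m-1})$. The zero from Step 4 is thus the required solution of (4.2). ∎

## 5. Exact removal of the dispersion error

We work on $\mathcal T_t$ with $t$ small. Constants may depend on $m$, but the exponents in the losses below do not. One large $m$ will be fixed at the end.

### 5.1. An algebra of operators

Put $\theta=t\xi$, $q(\xi)=\xi\cdot\xi-1$ and $\xi(\varphi)=(\cos\varphi,\sin\varphi)$. The zero set of $q$ in the tube $\mathbb D_y=\{|\operatorname{Im}\xi|\le\sinh y\}$ is the curve

$$
\mathcal C_y=\{\xi(\varphi):|\operatorname{Im}\varphi|\le y\}.
$$

Frequencies are taken modulo $(2\pi/t)\mathbb Z^2$, with real parts in $[-\pi/t,\pi/t]^2$.

Choose a real orthonormal basis of the piecewise constants on $[-\frac12,\frac12]^2$ whose first vector $e_1$ is the constant $1$. This identifies $Q_h$ with vector-valued sequences on $\mathbb Z^2$. We consider operators of the form

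$$
T\big(e^{\mathrm it\xi\cdot x}v\big)=\sum_Ge^{\mathrm it(\xi+G)\cdot x}\,T_G(\xi)v,\qquad \|T\|_y=\sum_G\sup_{\mathbb D_y}|T_G|,
$$

with real frequencies $G$ and periodic holomorphic matrices $T_G$. This norm is submultiplicative, is preserved by adjoints, and dominates the $\ell^2$ operator norm.

An operator is *admissible* if it is real and commutes with both coordinate reflections. A *potential* is an admissible multiplication by a scalar sequence $V=\sum V_Ge^{\mathrm itG\cdot x}$. For admissible self-adjoint $T$,

$$
T_{-G}(\xi+G)=T_G(\bar\xi)^*,\qquad T_G(\xi)_{11}=T_G(-\xi-G)_{11}. \tag{5.1}
$$

The linear constructions below preserve admissibility after averaging over conjugation and the reflections, which we always do.

**Lemma 5.1.** Let $0<\delta\le1$ and $1\le y-\delta<y\le5$.

(a) A bounded holomorphic function $f$ on $\mathcal C_y$ has a periodic holomorphic extension to $\mathbb D_{y-\delta}$. The extension is linear in $f$ and bounded by $C\delta^{-1}\sup|f|$.

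(b) If $F$ is holomorphic on $\mathbb D_y$ and vanishes on $\mathcal C_y$, then $F/q$ is holomorphic. At $\xi\in\mathbb D_{y-\delta}$ it is bounded by $C\delta^{-2}\sup_{|\xi'-\xi|\le\delta}|F(\xi')|$.

*Proof.* (a) Put $y'=y-\delta$ and write $f=\sum f_le^{\mathrm il\varphi}$. Then $|f|':=\sum|f_l|e^{y'|l|}\le C\delta^{-1}\sup|f|$. Let

$$
Z_\pm=\xi^\pm\exp\big(-q/(2e^{y'}\cosh y')\big).
$$

On the curve, $Z_\pm=e^{\pm\mathrm i\varphi}$. On $\mathbb D_{y'}$, with $r=|\operatorname{Re}\xi|$,

$$
|Z_\pm|\le(r+\sinh y')\exp\Big(-\frac{r^2-\cosh^2y'}{2e^{y'}\cosh y'}\Big)\le e^{y'},
$$

since the maximum is at $r=\cosh y'$. Periodize $e^{-q}\big(\sum_{l\ge0}f_lZ_+^l+\sum_{l>0}f_{-l}Z_-^l\big)$. The result is bounded by $C|f|'$. The nonzero translates contribute $\mathcal O(e^{-c/t^2})|f|'$ on $\mathcal C_{y'+1}$, and hence also in the norm $|\cdot|'$. A Neumann series removes this error.

(b) The gradient of $q$ is nonzero on the curve, so $F/q$ is holomorphic. The function $q(\xi_1+\zeta,\xi_2)$ is a monic quadratic in $\zeta$. Its modulus is at least $c\delta^2$ on some circle $|\zeta|=r\le\delta$. Apply the maximum principle. ∎

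### 5.2. The normal form

We apply Lemma 5.1 a few times, reducing $y$ from $5$ to $2$. Let $\Delta$ extend the restriction of $t^{-2}\Lambda(t\xi)-1$ to the curve. Then $\Delta=\mathcal O(t^{4m+2})$. For small $|t\xi|$, part (b) gives

$$
t^{-2}\Lambda(t\xi)-\Delta(\xi)-1=q(\xi)\big(1+\mathcal O(t^2+|t\xi|^2)\big). \tag{5.2}
$$

So $\mathcal L_\natural=\mathcal L-t^2\Delta I$ has no dispersion error at wave number $t$. Split off the first coordinate:

$$
\mathcal L_\natural-t^2I=\begin{pmatrix}*&\mathcal B^*\\ \mathcal B&\mathcal D\end{pmatrix}.
$$

By Section 2.3, $\mathcal D^{-1}$ is bounded and $\mathcal B=\mathcal O(|t\xi|)$. Write the Schur complement $\det(\mathcal L_\natural-t^2I)/\det\mathcal D$ as $t^2\ell_0$. By (5.2), $\ell_0=q\,(1+\mathcal O(t+|t\xi|))$ for small $|t\xi|$. Elsewhere $|t^2\ell_0|\ge c$.

Let $g-1=\mathcal O(t)$ extend $(q/\ell_0)^{1/2}-1$ from the curve, and put

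$$
\ell=g^2\ell_0,\qquad A_0=\begin{pmatrix}g&0\\-g\mathcal D^{-1}\mathcal B&tI\end{pmatrix},\qquad \mathcal N=\operatorname{diag}(\ell,\mathcal D).
$$

Then $A_0^*(t^{-2}\mathcal L_\natural-I)A_0=\mathcal N$, and $\ell/q=1$ on the curve. On $\mathbb D_2$, the matrix $A_0$ is bounded in $C^1$, $A_0^{-1}=\mathcal O(t^{-1})$ and $\mathcal N=\mathcal O(t^{-2})$. Also $|\ell|\ge c$ for $|\operatorname{Re}\xi|\ge5$. For $|\operatorname{Re}\xi|\le20$,

$$
1/\ell-1/q\ \text{ is holomorphic and }\mathcal O(t),\qquad A_0=e_1e_1^{\mathsf T}+\mathcal O(t)\ \text{ in }C^1. \tag{5.3}
$$

### 5.3. Two linear problems

The first lemma identifies errors that a change of variables removes to first order.

**Lemma 5.2.** Let $1\le y-\delta<y\le2$ and $P\ge1$. Let $T$ be admissible and self-adjoint, with frequencies in $(2\pi/P)\mathbb Z^2$. Suppose that $(T_0)_{11}=0$ on $\mathcal C_y$. Suppose also that, for every $G\neq0$, the quotient $T_G(\xi)_{11}/\ell(\xi+G)$ has no poles on $\mathcal C_y$. Then there is an admissible $W$ with

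$$
T+\mathcal NW+W^*\mathcal N=0,\qquad\|W\|_{y-\delta}\le CPt^{-2}\delta^{-4}\|T\|_y .
$$

*Proof.* If $G$ has polar angle $\psi$, then

$$
q(\xi(\varphi)+G)=2|G|\big(|G|/2+\cos(\varphi-\psi)\big). \tag{5.4}
$$

Choose a level $|\operatorname{Im}\varphi|\in(y-\delta/3,y)$ at distance at least $c\delta$ from the zeros. By the maximum principle, the quotient is bounded by $CP\delta^{-1}\sup|T_G|$ below that level. Extend it to a function $X_G$ by Lemma 5.1(a), and put $X_0=0$. Then $(T_G)_{11}-\ell(\cdot+G)X_G$ is divisible by $\ell$, by Lemma 5.1(b).

The other matrix entries can be divided by $\mathcal D$ on the left or on the right. This gives $T=\mathcal NX+Y\mathcal N$, with the stated bound for $X$ and $Y$. Take $W=-(X+Y^*)/2$. ∎

The term $(T_0)_{11}$ on the curve is the dispersion error, and Lemma 5.2 does not remove it. We will cancel it by the second-order effect of a potential.

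Choose a power of two $L_0$ with $m\log\frac1t\le(tL_0)^{1/4}\le2m\log\frac1t$, and put

$$
L_j=2^jL_0,\qquad P_j=tL_j,\qquad\mathcal G_j=(2\pi/P_j)\mathbb Z^2,\qquad\varepsilon_j=\exp(-P_j^{1/4}).
$$

Thus $t^{2m}\le\varepsilon_0\le t^m$ and $\varepsilon_{j+1}\ge\varepsilon_j^{6/5}$. Choose $y_*\in(1,\frac32)$ such that

$$
\big||G|-2\cosh y_*\big|\ge P_i^{-3}\qquad\text{for all }i\ge0\text{ and }G\in\mathcal G_i. \tag{5.5}
$$

This excludes a set of measure $\mathcal O(\sum P_i^{-1})$, which is small. Put $y_j=y_*+P_j^{-1/4}$.

At stage $j$ write $\varepsilon=\varepsilon_j$ and $\delta=(y_j-y_{j+1})/7$, and define

$$
\mathcal H=\{G\in\mathcal G_{j+1}\setminus\mathcal G_j:\ 2\cosh(y_j-2\delta)\le|G|\le2\cosh(y_j-\delta)\}.
$$

**Lemma 5.3.** Let $f(\varphi)$ be holomorphic for $|\operatorname{Im}\varphi|<y_j$, even, $\pi$-periodic and real on $\mathbb R$. Suppose that $|f-8\varepsilon|\le2\varepsilon$. Then there are reflection-invariant weights $w_G\ge0$ on $\mathcal H$, continuous in $f$, with $\sum w_G\le C_1\varepsilon$ and

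$$
\Big|f(\varphi)-\sum_{G\in\mathcal H}\frac{w_G}{q(\xi(\varphi)+G)}\Big|\le\varepsilon^2\qquad\text{for }|\operatorname{Im}\varphi|\le y_j-3\delta .
$$

The constant $C_1$ is absolute.

*Proof.* Write $G=2\cosh y\,(\cos\psi,\sin\psi)$, so that $dG=2\sinh2y\,dy\,d\psi$. For $|\operatorname{Im}\varphi|<y$, (5.4) gives the Poisson kernel

$$
\frac12\sum_\pm\frac1{q(\xi(\varphi)\pm G)}=\frac1{2\sinh2y}\sum_{l\in\mathbb Z}e^{-2|l|y}e^{2\mathrm il(\varphi-\psi)} .
$$

Take $\chi\ge0$ supported in $[y_j-2\delta,y_j-\delta]$, with integral one and $|\chi^{(n)}|\le(C/\delta)^{n+1}n!^2$. For $f=\sum f_le^{2\mathrm il\varphi}$ we obtain

$$
f(\varphi)=\int\frac{p(G)\,dG}{q(\xi(\varphi)+G)},\qquad p(G)=\frac{\chi(y)}{2\pi}\sum_lf_le^{2|l|y}e^{2\mathrm il\psi}.
$$

The last sum equals $f(\psi+\mathrm iy)+f(\psi-\mathrm iy)$ minus a Poisson average of $f$. It therefore lies in $[2\varepsilon,14\varepsilon]$.

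Put $w_G=\frac43(2\pi/P_{j+1})^2p(G)$. These weights sum to $\mathcal O(\varepsilon)$. The resulting quadrature is $\frac43$ times the trapezoidal rule on $\mathcal G_{j+1}$ minus $\frac13$ times that on $\mathcal G_j$.

Apart from $\chi$, the integrand is holomorphic and $\mathcal O(\delta^{-2})$ in a complex $c\delta$-neighborhood of its support. Its derivatives of order $n$ are thus at most $(C/\delta)^{n+3}n!^2$. Its Fourier transform is then $\mathcal O(\delta^{-C}e^{-c\sqrt{\delta|x|}})$. By Poisson summation, the quadrature error is at most $CP_j^C\exp(-cP_j^{3/8})\le\varepsilon^2$. ∎

### 5.4. The iteration

Let $\Pi$ be the orthogonal projection onto the functions that are constant on each control triangle and zero elsewhere, multiplied by a constant so that $\Pi_{11}=1$.

**Theorem 5.4.** Fix $m$ sufficiently large and let $t$ be sufficiently small. There are potentials $V_j$, with $V_0=0$, and admissible operators $A_j,E_j$, all with frequencies in $\mathcal G_j$, such that

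$$
A_j^*\big(t^{-2}\mathcal L-I+V_j\Pi\big)A_j=\mathcal N+E_j,\qquad\|E_j\|_{y_j}\le\varepsilon_j . \tag{5.6}
$$

The increments $V_{j+1}-V_j$, $A_{j+1}-A_j$ and $\nabla_\xi(A_{j+1}-A_j)$ have $\|\cdot\|_{y_{j+1}}$-norms at most $\varepsilon_j^{1/3}$.

*Proof.* For $j=0$ take $E_0=A_0^*\Delta A_0$. Assume the statement up to $j$, and put $\Phi(V)=A_j^*V\Pi A_j$. We add a potential $V'$ of size about $\varepsilon^{1/2}$ and a potential $V''$ of size about $\varepsilon$. The constants $C$ below do not depend on $j$ or $t$.

**Step 1: mixing of frequencies.** Let $\omega(0)=1$. For $G\neq0$ let $\omega(G)=P_i^{12}$, where $i$ is the least index with $G\in\mathcal G_i$. This weight is submultiplicative.

Let $V$ have frequencies $|G|\le10$. By (5.3) and $\sum_iP_{i+1}^{12}\varepsilon_i^{1/3}\le t$, there is a sequence $a\ge0$ on $\mathcal G_j$, independent of $V$, with $\sum\omega a\le Ct$ and

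$$
\big\|\Phi(V)_G-V_Ge_1e_1^{\mathsf T}\big\|_{C^1(\mathbb D_{y_j}\cap\{|\operatorname{Re}\xi|\le10\})}\le(a*|V|)_G . \tag{5.7}
$$

Here $|V|$ is the sequence $(|V_G|)$. On the whole tube, $|\Phi(V)_G|\le C|V_G|+(a*|V|)_G$. Put $b=\sum_{n\ge0}a^{*n}$, so that $\sum\omega\,(a*b)\le Ct$.

For $G\in\mathcal H$ and $G'\in\mathcal G_j$ we claim that

$$
|G+G'|\ge\frac c{\omega(G')},\qquad\text{and}\qquad|G|-|G'|\ge\frac c{\omega(G')}\quad\text{if }|G'|\le2\cosh(y_j-4\delta). \tag{5.8}
$$

The case $G'=0$ is clear, so let $\omega(G')=P_i^{12}$. We have $\big||G|-2\cosh y_*\big|\le CP_j^{-1/4}$. If this bound is at most $\frac12P_i^{-3}$, both claims follow from (5.5). Otherwise $P_j\le C\omega(G')$. They then follow from $G+G'\in\mathcal G_{j+1}\setminus\{0\}$ and $\delta\ge c/P_j$.

**Step 2: the first potential.** For $0<|G|\le10$ put

$$
\xi_G^\pm=-\frac G2\pm\frac{G^\perp}{|G|}\sqrt{\max\{1-|G|^2/4,\,-\sinh^2y_j\}} .
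$$

These two points are the common zeros of $q(\xi)$ and $q(\xi+G)$ when those zeros lie in $\mathbb D_{y_j}$. Otherwise they are the nearest points of the tube to those zeros. By (5.1), the $(1,1)$ entry of the $G$-th coefficient of an admissible self-adjoint operator takes the same value at both points. If they coincide, its gradient vanishes there.

Let $\gamma\ge0$ be any reflection-invariant sequence supported on $\mathcal H$ with $\|\gamma\|_2^2\le C_1\varepsilon$. By (5.7) and a Neumann series, there is a unique potential $V'$ with frequencies in $\{G\in\mathcal G_{j+1}\setminus\mathcal G_j:|G|\le10\}$ such that $T=\Phi(V')$ satisfies

$$
T_G(\xi_G^\pm)_{11}=\gamma_G\qquad\text{for all those }G .
$$

We have $|V'|\le b*\gamma$. Moreover, $T$ has no frequencies in $\mathcal G_j$, because $\Phi$ preserves its cosets.

Write $T_G(\xi)e_1=\gamma_Ge_1+v_G(\xi)$, and put $r=a*b*\gamma$ and $\tilde r_G=r_G/\min(1,|G|)$. By (5.7), $v_G=\mathcal O(r_G)$ in $C^1$. We claim that

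$$
\big|\mathcal N(\xi+G)^{-1}v_G(\xi)\big|\le C\tilde r_G\quad\text{on }\mathcal C_{y_j},\qquad\|\tilde r\|_2\le Ct\|\gamma\|_2 . \tag{5.9}
$$

The second bound follows from (5.8) and Young's inequality. For the first, only the first component with $|G|\le10$ needs attention. This component of $v_G$ vanishes at $\xi_G^\pm$.

- If $|G|\le2\cosh\frac12$, its quotient by $q(\xi+G)$ is holomorphic on the curve. On $|\operatorname{Im}\varphi|=y_j$ we have $|q(\xi+G)|\ge c|G|$, and the maximum principle applies.
- Otherwise the two zeros of (5.4) are simple and uniformly separated. Since the tube is convex, $|q(\xi+G)|\ge c\min_\pm|\xi-\xi_G^\pm|$ on the curve, and the Lipschitz bound applies.

This proves (5.9). Lemma 5.2 now applies to $T$ on $\mathbb D_{y_j-3\delta}$ and gives $W$ on $\mathbb D_{y_j-4\delta}$. The quadratic term of $(I+W)^*(\mathcal N+T)(I+W)$ is

$$
\mathcal Q=W^*T+TW+W^*\mathcal NW=TW-W^*W^*\mathcal N .
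$$

On the curve, $\mathcal N(\xi)e_1=0$, so $T_G(\xi)e_1=-\mathcal N(\xi+G)W_G(\xi)e_1$. Hence

$$
\mathcal Q_{G'}(\xi)e_1=-\sum_GT_{G'-G}(\xi+G)\,\mathcal N(\xi+G)^{-1}\,T_G(\xi)e_1 . \tag{5.10}
$$

Take $G'=0$ and use (5.1), (5.3) and (5.9). We find

$$
\mathcal Q_0(\xi)_{11}+\sum_G\frac{\gamma_G^2}{q(\xi+G)}=\mathcal O(t\varepsilon), \tag{5.11}
$$

where the left side extends holomorphically, with this bound, to all of $|\operatorname{Im}\varphi|<y_j$.

Next let $G'\in\mathcal G_j$ with $0<|G'|\le2\cosh(y_j-4\delta)$. By (5.4) and (5.8), $|q(\xi_{G'}^\pm+G)|\ge c/\omega(G')$ for $G\in\mathcal H$. The Cauchy–Schwarz inequality in (5.10) gives

$$
|\mathcal Q_{G'}(\xi_{G'}^\pm)_{11}|\le C\omega(G')\,\varepsilon . \tag{5.12}
$$

**Step 3: the second potential.** Let $V''$ have mean $8\varepsilon$ and frequencies $G\in\mathcal G_{j+1}$ with $|G|\le2\cosh(y_j-4\delta)$. Put

$$
T''=E_j+\mathcal Q+\Phi(V'').
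$$

By (5.7), the conditions $T''_G(\xi_G^\pm)_{11}=0$ for these $G\ne0$ determine $V''$ uniquely. By (5.12), $|V''|\le C\varepsilon\,b*\omega$ on $\mathcal G_j$. Only these coefficients influence $\Phi(V'')_0$. Therefore

$$
|\Phi(V'')_0(\xi)_{11}-8\varepsilon|\le C\varepsilon\sum\omega\,(a*b)\le Ct\varepsilon\qquad\text{on }\mathcal C_{y_j}. \tag{5.13}
$$

**Step 4: choice of $\gamma$.** Define

$$
f_\gamma(\varphi)=T_0''(\xi(\varphi))_{11}+\sum_G\frac{\gamma_G^2}{q(\xi(\varphi)+G)} .
$$

By (5.11) and (5.13), this function is holomorphic for $|\operatorname{Im}\varphi|<y_j$, and

$$
|f_\gamma-8\varepsilon|\le\varepsilon+Ct\varepsilon\le2\varepsilon .
$$

It has the symmetries required in Lemma 5.3. Let $w$ be the weights from that lemma. The map $\gamma\mapsto\sqrt w$ is continuous and sends the compact convex set of allowed sequences into itself. By Brouwer's theorem it has a fixed point. For that $\gamma$,

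$$
|(T_0'')_{11}|\le\varepsilon^2\qquad\text{on }\mathcal C_{y_j-4\delta}.
$$

**Step 5: the new error.** Extend this last function by Lemma 5.1(a) and subtract it from $(T_0'')_{11}$. Lemma 5.2 applies to the resulting operator and gives $W''$ on $\mathbb D_{y_j-6\delta}$. Put

$$
V_{j+1}=V_j+V'+V'',\qquad A_{j+1}=A_j(I+W)(I+W'').
$$

Since $\mathcal H$ has $\mathcal O(P_j^2)$ points, $\|\gamma\|_1\le CP_j\varepsilon^{1/2}$. Let $\Theta=C(P_j/t)^{C_0}$, with a sufficiently large absolute exponent $C_0$. The norms of $V',T,W$ are at most $\Theta\varepsilon^{1/2}$, and those of $\mathcal Q,V'',T'',W''$ are at most $\Theta\varepsilon$.

In the expansion of (5.6) at stage $j+1$, the terms of orders $\varepsilon^{1/2}$ and $\varepsilon$ cancel by construction. After enlarging $C_0$, we get $\|E_{j+1}\|_{y_{j+1}}\le\Theta\varepsilon^{3/2}$. Cauchy's estimate on the remaining margin $\delta$ bounds the derivative of the increment.

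Since $\varepsilon\le t^m$ and $P_j=\log^4(1/\varepsilon)$, we have $\Theta\le\varepsilon^{-1/20}$ for large $m$ and small $t$. This completes the induction. ∎

We fix such an $m$, large enough that all $V_j$ and $A_j-A_0$ have norm at most $t^{20}$. From now on, constants are absolute.

## 6. Pollution-free schemes and a fast solver

Let $V$ be one of the $V_j$ or their limit, and put $\beta=(I-V\Pi)^{-1}$. The operator in brackets in (5.6) is then $t^{-2}(\mathcal L-t^2\beta^{-1})$. We first realize $\beta$ by moving vertices.

**Lemma 6.1.** Moving the interior vertices of the control triangles by $\mathcal O(t^{16})$ gives a mesh with the periodicity and reflection symmetries of $V$. There is a local isomorphism $J$ from the old edge space to the new one such that

$$
a_{t^2}(J\mathbf u,J\mathbf v)=(\beta\operatorname{rot}\mathbf u,\operatorname{rot}\mathbf v)-t^2(\mathbf u,\mathbf v).
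$$

It satisfies $\|J\mathbf u-\mathbf u\|\le Ct\|\mathbf u\|$ on each unit cell.

*Proof.* On a control triangle, $\beta$ adds $v(\int_T\operatorname{rot}\mathbf u)^2$ to the form, with $v=\mathcal O(t^{20})$. Lemma 4.2 with $z=t^2$ gives a displacement that produces the same condensed form. We use mirrored displacements on mirrored triangles.

The two local matrices have the same Schur complement and differ by $\mathcal O(t^{16})$. Their interior blocks $K$ and $K'$ have inverses of size $\mathcal O(t^{-2})$. The matrix $X=(K'^{-1}K)^{1/2}$, defined by its power series, satisfies $X^{\mathsf T}K'X=K$. Block elimination therefore gives a congruence $I+\mathcal O(t^{12})$ between the local matrices that fixes the boundary unknowns. Finally, moving the vertices changes each basis field by $\mathcal O(t^8)$ in $L^2$. ∎

We say that a mesh *has size $h$* if every element has diameter at most $h$ and contains a disc of radius $ch$, for an absolute constant $c>0$.

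**Theorem 6.2.** There are absolute constants $t_0,C>0$ with the following property. If $kh\le t_0$, there is a mesh of $\mathbb R^2$ of size $h$ such that, for every unit vector $\mathbf d$, some $\mathbf u_h\in U_h$ satisfies $a_{k^2}(\mathbf u_h,\mathbf v)=0$ for all compactly supported $\mathbf v\in U_h$, and

$$
\big\|\mathbf u_h-\mathbf d^\perp e^{\mathrm ik\mathbf d\cdot x}\big\|_{L^\infty(\mathbb R^2)}\le Ckh .
$$

*Proof.* Rescale to $h=1$ and $k=t$. Let $V$ and $A$ be the limits in Theorem 5.4, and take the mesh of Lemma 6.1. Put $H=A(e^{\mathrm it\mathbf d\cdot x}e_1)$. Since $\mathcal N(\mathbf d)e_1=0$ and $A$ is invertible in the algebra, $\mathcal LH=t^2\beta^{-1}H$.

Apply $\operatorname{rot}^*$ term by term and set $\mathbf u=t^{-1}\operatorname{rot}^*H$. Then $\beta\operatorname{rot}\mathbf u=tH$, so $(\beta\operatorname{rot}\mathbf u,\operatorname{rot}\mathbf v)=t^2(\mathbf u,\mathbf v)$. Hence $J\mathbf u$ is a discrete solution.

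The vector $A_0(\mathbf d)e_1$ is an eigenvector for $\Lambda(t\mathbf d)$ with norm $1+\mathcal O(t)$, and $A-A_0=\mathcal O(t^{20})$. By Lemmas 2.1 and 6.1, a fixed multiple of $J\mathbf u$ is within $\mathcal O(t)$ of the plane wave in $L^2$ on every unit cell. On each cell the plane wave is within $\mathcal O(t)$ of a constant field. An inverse inequality now gives the pointwise bound. ∎

**Theorem 6.3.** Let $k\ge2\pi$, let $L\le n$ be powers of two, and suppose that $h=1/n$ satisfies $kh\le t_0$. There is a mesh of $\Omega$ of size $h$ whose extension by reflections has period $Lh$, and which is $Ckh$-accurate at every $z=k^2+\mathrm i\sigma$ with

$$
0\le\sigma\le k^2,\qquad d_z\ge k^2\exp\big(-\tfrac12(kLh)^{1/4}\big).
$$

For $L=n$ the last condition reads $d_z\ge k^2\exp(-k^{1/4}/2)$.

*Proof.* Rescale to $h=1$ and $k=t$. Choose $j$ with $L_j=L$, or $j=0$ if $L<L_0$, and take the mesh of Lemma 6.1 for $V_j$. In these units, $\sigma\le d_z\le2t^2$ and $d_z\ge t^2\varepsilon_j^{1/2}$. In particular, $\varepsilon_j\le t^{10}d_z$.

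Extend fields to the torus $(\mathbb R/2n\mathbb Z)^2$ with odd tangential and even normal components across the walls. The extended source is divergence-free with mean zero. By symmetry, it suffices to prove unique solvability and the estimate on this torus.

*The corrected reference operator.* Put

$$
R_\natural=z^{-1}\big(\operatorname{rot}^*(\mathcal L_\natural-z)^{-1}\operatorname{rot}-I\big),
$$

composed with the $L^2$ projection onto the edge space of $\mathcal T_t$. It multiplies an eigenfield of eigenvalue $\Lambda_i\neq0$ by $(1+t^2\Delta/z)/(\Lambda_i-t^2\Delta-z)$. For small real $\theta$, (5.2) gives

$$
\big|\Lambda-t^2\Delta-|\theta|^2\big|\le C(t^2+|\theta|^2)\,\big||\theta|^2-z\big| .
$$

Hence $(\mathcal L_\natural-z)^{-1}$ and $R_\natural$ have norm $\mathcal O(1/d_z)$.

We compare $R_\natural$ with the exact solution operator $R$ for each Bloch parameter $\theta\in[-\pi,\pi)^2$. The source is orthogonal to the kernel of $\operatorname{rot}$. On such data both operators are $\mathcal O(1)$, apart from one rank-one term each when $\theta\ne0$ is small. By Lemma 2.1 and the last inequality, these two terms differ by at most

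$$
C\,\frac{t+|\theta|}{\big||\theta|^2-z\big|}\le\frac{Ct}{d_z}.
$$

Thus $\|(R-R_\natural)\mathbf f\|\le Ct\,d_z^{-1}\|\mathbf f\|$.

*The actual mesh.* Put $B=A_jA_0^{-1}=I+\mathcal O(t^{19})$. From (5.6), $\sigma\le d_z$ and $\varepsilon_j\le t^{10}d_z$ we get

$$
B^*(\mathcal L-z\beta^{-1})B=\mathcal L_\natural-z+\mathcal O(t^{10}d_z).
$$

A Neumann series gives

$$
R_\beta:=(\operatorname{rot}^*\beta\operatorname{rot}-z)^{-1}=z^{-1}\big(\operatorname{rot}^*(\mathcal L-z\beta^{-1})^{-1}\operatorname{rot}-I\big)=R_\natural+\mathcal O(t^8/d_z).
$$

By Lemma 6.1, the form $a_z(J\cdot,J\cdot)$ is represented by $R_\beta^{-1}+\mathcal O(t\sigma)$, which is invertible. The Galerkin solution operator is therefore

$$
J\big(R_\beta^{-1}+\mathcal O(t\sigma)\big)^{-1}J^*=R_\natural+\mathcal O(t/d_z).
$$

Together with the previous estimate, this proves the theorem. ∎

The periodicity gives a block version of the transform solver of [1].

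**Algorithm 1.** Solve (2.1) on the mesh of Theorem 6.3.

1. Extend the load vector to the torus by reflection.
2. For each of the $\mathcal O(L^2)$ edges in a period, apply the FFT across the $(2n/L)^2$ periods.
3. Solve the resulting $(2n/L)^2$ independent systems by banded elimination with pivoting.
4. Apply the inverse FFTs and restrict to $\Omega$.

Each system in step 3 has order $\mathcal O(L^2)$. Its bandwidth is $\mathcal O(L)$ if the rows of cells are numbered alternately from the two ends. The total cost is thus $\mathcal O(N(\log N+L^2))$ arithmetic operations.

**Corollary 6.4.** Fix $0<\eta<1$ and $p\ge0$. Let $k$ be sufficiently large, with $k^2$ at distance at least $k^{-p}$ from the eigenvalues. Then one mesh with $N\le Ck^2/\eta^2$ elements is $\eta$-accurate at $k^2+\mathrm i\sigma$ for all $0\le\sigma\le k^2$. Given this mesh, each solve takes $\mathcal O_{\eta,p}(k^2\log^8k)$ operations.

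*Proof.* Take the least power of two $n$ with $k/n\le\min(t_0,\eta/C)$. Then take the least power of two $L$ with $(kL/n)^{1/4}\ge2(p+2)\log k$. For large $k$ we have $L\le n$. Apply Theorem 6.3 and Algorithm 1. ∎

**Remark 6.5.** For $\eta\le\frac12$, the order $k^2$ is optimal by Theorem 3.1(a). At $k^2=\lambda+1$, with $\lambda$ an eigenvalue, the uniform mesh needs at least of order $k^4$ elements by Theorem 3.1(b).

## 7. Conclusion

For the square cavity away from very sharp resonances, lowest-order edge elements can reach any fixed accuracy with a bounded number of elements per wavelength. The variational form and the discrete divergence constraint are unchanged. A nearly linear transform solver remains available when the distance to the spectrum is at least a fixed negative power of $k$.

The error is measured relative to the norm of the solution operator, and quasi-optimality is not claimed. The mesh is designed for one wave number, and the operation count excludes its construction. The constants, including $t_0$ and the shape-regularity constant, are absolute but not evaluated, and we report no numerical experiments. Whether triangles alone suffice, and whether a construction with practical constants exists, remain open.

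## References

[1] L. Wang, L. Jia, Z. Cao, H. Li, Z. Zhang, Fast Maxwell solvers based on exact discrete eigen-decompositions I. Two-dimensional case, arXiv:2503.09933.

[2] P. Monk, A. K. Parrott, A dispersion analysis of finite element methods for Maxwell's equations, SIAM J. Sci. Comput. 15 (1994).

[3] M. Ainsworth, Dispersive properties of high-order Nédélec/edge element approximation of the time-harmonic Maxwell equations, Phil. Trans. R. Soc. A 362 (2004).

[4] T. Chaumont-Frelet, J. Galkowski, E. A. Spence, Sharp error bounds for edge-element discretisations of the high-frequency Maxwell equations, arXiv:2408.04507.

[5] J.-Y. Wu, R. Lee, The advantages of triangular and tetrahedral edge elements for electromagnetic modeling with the finite-element method, IEEE Trans. Antennas Propag. 45 (1997).

[6] I. Babuška, F. Ihlenburg, E. T. Paik, S. A. Sauter, A generalized finite element method for solving the Helmholtz equation in two dimensions with minimal pollution, Comput. Methods Appl. Mech. Engrg. 128 (1995).

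[7] P.-H. Cocquet, M. J. Gander, Improving Yee's scheme with asymptotic dispersion correction for time-harmonic Maxwell's equations, J. Comput. Phys. 550 (2026) 114602.

[8] S. Lu, H. Wu, Polynomial preserving recoveries of edge element method on Cartesian grids for the time-harmonic Maxwell equations with large wave number, arXiv:2609.11064.

[9] M. Averseng, J. Galkowski, E. A. Spence, Non-uniform finite-element meshes defined by ray dynamics for Helmholtz problems, arXiv:2506.15630.

[10] J. M. Melenk, S. A. Sauter, Wavenumber-explicit hp-FEM analysis for Maxwell's equations with transparent boundary conditions, Found. Comput. Math. 21 (2021).

[11] I. Babuška, S. A. Sauter, Is the pollution effect of the FEM avoidable for the Helmholtz equation considering high wave numbers?, SIAM J. Numer. Anal. 34 (1997).

[12] J. Nash, $C^1$ isometric imbeddings, Ann. of Math. 60 (1954).

[13] J. Moser, Convergent series expansions for quasi-periodic motions, Math. Ann. 169 (1967).

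[14] A. P. Veselov, S. P. Novikov, Finite-zone, two-dimensional, potential Schrödinger operators. Explicit formulas and evolution equations, Soviet Math. Dokl. 30 (1984).

[15] P. G. Grinevich, R. G. Novikov, Transparent potentials at fixed energy in dimension two. Fixed-energy dispersion relations for the fast decaying potentials, Comm. Math. Phys. 174 (1995).
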